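# The Price of Routing to the Nearest Server in Caching Networks with Random Link Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a caching network, routing along shortest paths to servers can cost arbitrarily more than optimizing routes and caches together. We study this loss when link weights and server locations are random, caches have a fixed size, and all sources share one popularity law. On a sufficiently large square grid with $m$ items of Zipf popularity with exponent below $3/2$, the loss is polynomial. The ratio of expected costs is at least $m^{1/30-o(1)}$ for i.i.d. weights with any density on a compact positive interval. For hop counts perturbed by exponential node noise, with sources and servers in opposite corner blocks, the ratio is exactly $\Theta(m^{1/4})$. In that model it becomes $\Theta(m^{1/10})$ if cache sizes may also be optimized. On random regular graphs the picture is different: with i.i.d. weights as above and no more items than nodes, both optimal costs equal the entropy of the popularity law divided by the growth rate of the network, up to an additive term logarithmic in the entropy.

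## 1. Introduction

The simplest way to add caching to a network is to leave its routing alone. Requests travel on shortest paths towards the servers that permanently store the content, and any cache on the way may answer them. This strategy is called *route-to-nearest-server* (RNS). An information centric network can instead choose routes and cache contents together, at the price of a more complex protocol.

Ioannidis and Yeh [1] give two arguments for paying this price. One is a four-node network on which RNS, even with optimal caching, is arbitrarily worse than the joint optimum. The other is a set of simulations on grids, random regular graphs and other topologies, with link weights uniform in $[1,100]$. The first argument does not explain the second. It needs links whose weights differ by an unbounded factor, whereas the simulated weights are bounded and random.

This leaves two questions. First, *how much does RNS lose on a typical network, if its caches are filled optimally?* Second, *can the loss be recovered by moving storage to well-placed nodes, without changing the routes?*

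We study both questions for a large catalog of $m$ items, caches of fixed size, and a popularity law common to all sources. The grid results assume Zipf popularity with exponent below $3/2$ and a grid whose side is at least $3m^{3/4}$. Our contributions are as follows.

- On grids with i.i.d. link weights that have a density on a compact positive interval, RNS loses a factor of at least $m^{1/30-o(1)}$. This includes the weight distribution of [1].
- We find the exact order of the loss, $\Theta(m^{1/4})$, when the weights are hop counts perturbed by exponential node noise and the sources and servers occupy opposite corner blocks. The perturbation may be arbitrarily small.
- In the same model, the best redistribution of storage reduces the loss to $\Theta(m^{1/10})$ and no further.
- On random regular graphs with i.i.d. weights of the above kind and at least $m$ nodes, we determine both optimal costs to first order in the entropy of the demand, and they coincide.

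The loss on grids arises because shortest paths under random weights merge into a few highways. Most caches near a source lie on none of its routes.

Section 2 discusses related work and Section 3 gives the model. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2. Related Work

Whether routing should take caches into account has been examined through worst-case examples [1] and through simulation, with reported gains ranging from small [2] to very large [1]. Placing content or storage at central nodes has also been studied experimentally [3, 4]. Our results identify models in which each of these gains has a provable order.

The closest analytical work concerns scaling laws. Gitzenis, Paschos and Tassiulas [5] find the order of the joint optimum on the unweighted grid. Our Lemma 1 is their result, adapted to paths that must end at a server. Azimdoost, Westphal and Sadjadpour [6] compare on-path and expanding-ring search for given cache occupancy probabilities. Jin et al. [7] analyze random placements along shortest paths. These on-path analyses do not let the placement exploit the way random routes overlap, which is what determines our exponents. The use of proportional replication under exponential neighborhood growth, as in our Theorem 3, is familiar from flooding search in peer-to-peer networks [8].

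Our tools come from percolation theory. Dembin, Elboim and Peled [9] bound the density of highways in planar first-passage percolation, and Theorem 1 is a short deduction from their bound. For exponential last-passage percolation, we use the coalescence and fluctuation estimates of Basu, Hoffman and Sly [10] and of Balázs, Basu and Bhattacharjee [11]. The geometric scales in Lemmas 4 and 5 are known from this literature, and Lemma 3 is a weak version of the modulus of continuity found by Hammond and Sarkar [12] in a related model. Reference [11] also bounds the probability that two geodesics pass through a given node. We need a bound on all moments of their total overlap, which we prove in Lemma 6. The main new step is a placement that shares highways among many items with no logarithmic loss.

## 3. Model

### 3.1 Requests and Costs

We use the source routing model of [1], with all simple paths available. The network $G(V,E)$ has $n$ nodes and symmetric link weights $w_{uv}>0$, which induce a distance $d$. Item $i\in\{1,\dots,m\}$ has one designated server $t_i$, which stores it outside its cache. The servers are independent and uniform in a set $S\subseteq V$, and are independent of the weights.

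Each source $s$ in a set $Q\subseteq V$ requests item $i$ at rate $q_i/|Q|$, where $q_1\ge\dots\ge q_m>0$ sum to one. A request follows a simple path from $s$ to $t_i$ and stops at the first node holding $i$. Its cost is the weight of the part traversed. The *routing cost* is the rate-weighted sum of these costs.

### 3.2 Three Optimal Costs

Fix a cache capacity $c\ge1$. Shortest paths are almost surely unique in all our models. We compare the following minima of the routing cost.

| Minimum | Routes | Storage constraint |
|---|---|---|
| $\mathrm{OPT}$ | arbitrary | at most $c$ items per node |
| $\mathrm{RNS}$ | shortest paths | at most $c$ items per node |
| $\mathrm{RNS}^*$ | shortest paths | at most $cn$ copies in total |

Each minimum is taken with full knowledge of the weights and servers. The expected cost of any feasible randomized placement is therefore an upper bound on it.

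We write $f\lesssim g$ for $f=O(g)$. Implied constants, and constants named $C$, may depend on $c$, the Zipf exponent, the law of i.i.d. weights, the degree, and the order of a moment. They never depend on $m$ or $n$.

### 3.3 Grids

The grid has nodes $V=\{0,\dots,3N-1\}^2$. In the *uniform layout*, $Q=S=V$. In the *corner layout*,
$$Q=\{0,\dots,N-1\}^2,\qquad S=\{2N,\dots,3N-1\}^2 .$$
All grid results assume
$$q_i\propto i^{-z},\qquad 0\le z<3/2,\qquad m_0\le m\le N^{4/3}, \tag{1}$$
where $m_0$ is a sufficiently large constant. We set $\tau=mq_m$. It is of order $1$ for $z<1$, of order $1/\log m$ for $z=1$, and of order $m^{1-z}$ for $z>1$.

### 3.4 Random Weights

*Independent weights* are i.i.d. over links, with a density supported in an interval $[a,b]$, where $0<a<b<\infty$.

*Perturbed hop counts* are defined on the grid by
$$w_{uv}=1-\varepsilon\,\frac{\omega_u+\omega_v}{\sum_{x\in V}\omega_x},$$
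where the $\omega_v$ are i.i.d. exponential with mean one and $\varepsilon\in(0,1/2)$ is arbitrary. These weights lie in $[1/2,1]$. A simple path with $k$ links has weight in $(k-1,k]$. Hence the shortest path is the minimum-hop path with the largest sum of $\omega$. No constant below depends on $\varepsilon$.

## 4. Main Results

### 4.1 A Polynomial Loss on Grids

A source sees about $\ell^2$ caches within $\ell$ hops. This determines the joint optimum, as in [5].

**Lemma 1.** *Assume (1). In either layout and for either kind of weights, $\mathbb E[\mathrm{OPT}]=\Theta(\tau m^{1/2})$. The lower bound also holds if only the total storage is limited to $cn$.*

The proof is in Appendix A. RNS cannot attain this order.

**Theorem 1.** *Assume (1), the uniform layout and independent weights. Then*
$$\frac{\mathbb E[\mathrm{RNS}]}{\mathbb E[\mathrm{OPT}]}=\Omega\!\left(\frac{m^{1/30}}{(\log m)^{16/15}}\right).$$

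The proof is in Appendix B. Thus an unbounded gap occurs with bounded degrees, bounded weights, equal caches and identical sources.

### 4.2 Exact Exponents

Our main result gives the exact orders for perturbed hop counts.

**Theorem 2.** *Assume (1), the corner layout and perturbed hop counts. Then*
$$\mathbb E[\mathrm{RNS}]=\Theta(\tau m^{3/4}),\qquad \mathbb E[\mathrm{RNS}^*]=\Theta(\tau m^{3/5}).$$
*Their ratios to $\mathbb E[\mathrm{OPT}]$ are therefore $\Theta(m^{1/4})$ and $\Theta(m^{1/10})$.*

**Corollary 1.** *In the setting of Theorem 2, RNS with equal caches needs capacity $\Omega(m^{1/3})$ per node to come within a constant factor of the expected joint optimum with unit caches.*

The proofs are in Appendices C and D. For the exponent $z=1.2$ used in [1], the expected values of $\mathrm{OPT}$, $\mathrm{RNS}^*$ and $\mathrm{RNS}$ grow as $m^{0.3}$, $m^{0.4}$ and $m^{0.55}$.

**Origin of the Exponents.** Over $\ell$ hops, a route wanders about $\ell^{2/3}$ from a straight line, and routes that are this close tend to merge. A well-placed copy thus serves about $\ell^{5/3}$ sources within $\ell$ hops. Setting $\ell^{5/3}=m$ suggests the exponent $3/5$.

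With equal caches, however, the well-placed nodes are too few. The routes from one source to all servers form about $\ell^{1/3}$ branches, with $\ell^{4/3}$ nodes in total. Setting $\ell^{4/3}=m$ gives the lower bound $3/4$.

**Placement Overview.** To match this bound, a single placement must use the branches of most sources efficiently, even though these branches cross and merge. We let each node store an item with probability proportional to the number of nearby origins whose routes to that item pass through the node. An item then competes mainly with items whose servers lie within an angle $\ell^{-1/3}$ of its own. Applying the rule at a geometric sequence of scales controls the requests that miss at the first scale.

### 4.3 No First-Order Loss on Random Regular Graphs

Let $H=\sum_i q_i\ln(1/q_i)$ be the entropy of the demand. For a degree $\Delta\ge3$ and independent weights, define the growth rate $\alpha>0$ by
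$$(\Delta-1)\,\mathbb E[e^{-\alpha w}]=1 .$$

**Theorem 3.** *Let $G$ be a uniformly random $\Delta$-regular graph with independent weights. Let $Q=S=V$, and let $q$ be any popularity law on $m\le n$ items. For every $\eta>0$ there is a constant $C_\eta$, independent of $q$ and $n$, such that for large $n$, with probability at least $1-\eta$ over the graph and weights,*
$$\frac H\alpha-C_\eta\ln(2+H)\;\le\;\mathbb E[\mathrm{OPT}\mid G,w]\;\le\;\mathbb E[\mathrm{RNS}\mid G,w]\;\le\;\frac H\alpha+C_\eta .$$

The proof is in Appendix E. The ratio of the two costs tends to one in probability whenever $H\to\infty$, and their difference is bounded in probability whenever $H$ is bounded.

The placement is simple: item $i$ is cached only at nodes that have $t_i$ among their $q_in$ nearest nodes. Under exponential growth, reaching this region costs about as much as reaching the same number of scattered copies.

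## 5. Conclusions

Under homogeneous demand, the value of joint optimization depends on the geometry of shortest paths. It is polynomial in the catalog size on our randomly weighted grids, and of lower order on random regular graphs.

The exact exponents are proved only for perturbed hop counts in the corner layout, which keeps routes away from the axis directions. We expect the same exponents for independent weights in the uniform layout, but there we have only Theorem 1. Our results are asymptotic and concern optimal static placements, so they do not predict the ratios measured in [1].

## Appendix A. Proof of Lemma 1

Let $x_i=q_i^{2/3}/\sum_jq_j^{2/3}$. Since $q_i=q_m(m/i)^z$ and $z<3/2$, we have $\sum_jq_j^{2/3}\lesssim mq_m^{2/3}$. Thus $x_i\gtrsim1/m$ and $\sum_iq_ix_i^{-1/2}=(\sum_j q_j^{2/3})^{3/2}\lesssim\tau m^{1/2}$. Together these give
$$\sum_iq_ix_i^{-\beta}\lesssim\tau m^\beta\qquad(1/2\le\beta\le1). \tag{2}$$

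Let $k_i$ be the least power of two with $k_i^{-2}\le x_i$. In order of increasing $i$, assign to item $i$ a coset of $k_i\mathbb Z^2$ disjoint from the earlier ones. This is possible because the earlier cosets are unions of cosets of $k_i\mathbb Z^2$ and have total density below one. Store each item on its coset.

If both coordinates of $t_i-s$ have absolute value at least $k_i$, some minimum-hop path from $s$ to $t_i$ meets a copy within $2k_i$ hops. The other case has probability $O(k_i/N)$ and costs $O(N)$. Item $i$ therefore has expected cost $O(x_i^{-1/2})$, and (2) gives the upper bound.

For the lower bound, take any placement of at most $cn$ copies. At least $m/2$ items have at most $(2c+1)n/m$ holders, counting the server. Each holder is within $L$ hops of at most $(2L+1)^2$ sources. Take $L=\lfloor\delta\sqrt m\rfloor$ for a small constant $\delta$. For each of these items, half of the sources are more than $L$ hops from every holder. Since $q_i\ge q_m$, the cost is $\Omega(\tau L)$. ∎

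## Appendix B. Proof of Theorem 1

Extend the weights independently to $\mathbb Z^2$. Let $\Lambda_r=[-r,r]^2\cap\mathbb Z^2$, and let $\mathcal T_r(s)$ be the union of the shortest paths in $\mathbb Z^2$ from $s$ to the boundary of $s+\Lambda_r$. Theorem 1.4 of [9] states that, for absolutely continuous weights with an exponential moment and all integers $\ell>2$,
$$\mathbb E\,|\mathcal T_{4\ell}(s)\cap(s+\Lambda_\ell)|\lesssim\ell^{15/8}\log^2\ell. \tag{3}$$

Take $\ell=\lfloor\delta m^{8/15}(\log m)^{-16/15}\rfloor$ for a small constant $\delta$. By (1), $\ell=o(N)$, so at least half of the sources satisfy $s+\Lambda_{8b\ell/a}\subseteq V$. Fix such a source.

If $t_i\notin s+\Lambda_{4\ell}$, the route to $t_i$ reaches the boundary of this box at some first node $x$. The shortest path from $s$ to $x$ in $\mathbb Z^2$ has weight at most $8b\ell$, and hence at most $8b\ell/a$ links. It lies in $V$, so it is a prefix of the route. The first $\ell$ hops of the route thus lie in the set counted by (3).

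It follows that the number of items served within $\ell$ hops of $s$, maximized over all placements, has expectation
$$O(\ell^{15/8}\log^2\ell)+O(m\ell^2/n)\le m/2 .$$
Every other item costs at least $a\ell$. Hence $\mathbb E[\mathrm{RNS}]\gtrsim\tau\ell$, and Lemma 1 completes the proof. ∎

## Appendix C. Geometry of Routes under Perturbed Hop Counts

### C.1 Notation and Known Estimates

Extend $\omega$ independently to $\mathbb Z^2$. For $u\le v$ coordinatewise, the *geodesic* $\Gamma_{u,v}$ is the up-right path from $u$ to $v$ with the largest sum of $\omega$. In the corner layout, the RNS route of request $(i,s)$ is $\Gamma_{s,t_i}$.

Geodesics are almost surely unique. Consequently, the intersection of two geodesics is a contiguous subpath, and two geodesics with a common endpoint never exchange their left-to-right order.

A node $v$ has *level* $|v|=v_1+v_2$ and *offset* $\psi(v)=v_1-v_2$. Let $\Gamma_{u,t}(k)$ be the offset of the geodesic at level $k$. Its slope, straight line and deviation are
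$$\theta(u,t)=\frac{\psi(t)-\psi(u)}{|t|-|u|},\qquad g_{u,t}(k)=\psi(u)+(k-|u|)\theta(u,t),\qquad e_{u,t}=\Gamma_{u,t}-g_{u,t}.$$
Two lines to the same point $t$ satisfy
$$g_{u',t}(k)-g_{u,t}(k)=\big(\psi(u')-g_{u,t}(|u'|)\big)\,\frac{|t|-k}{|t|-|u'|}. \tag{4}$$

Let $Q^+$ be the set of lattice points within $\ell_\infty$-distance $N/5$ of $Q$. For $u\in Q^+$ and $t\in S$, we have $|\theta(u,t)|\le0.6$ and $|t|-|u|\ge1.6N$. For $u\in Q$, we have $|\theta(u,t)|\le 1/2$. Throughout, $L$ is an integer with $1\le L\le N/100$, and $\|\cdot\|_p$ is the $p$-th moment norm.

We use two known facts.

**Fluctuations** [11, Proposition 1.5]. For $|\theta|\le0.9$, consider the almost surely unique semi-infinite geodesic from a given node with asymptotic slope $\theta$. For all $r\ge1$ and $y>0$, its deviation from the line of slope $\theta$ after $r$ steps is at least $yr^{2/3}$ with probability at most $Ce^{-y^3/C}$.

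**Coalescence** [10, Theorem 3.10; 11, Proposition 1.6]. Let $I$ and $J$ be intervals of nodes on levels $k$ and $k+2r$, each spanning at most $r^{2/3}$ in offset. Suppose that $|\theta(u,v)|\le0.9$ for some $u\in I$ and $v\in J$. Let $M(I,J)$ be the number of nodes of level $k+r$ on geodesics from $I$ to $J$. Then
$$\mathbb P[M(I,J)\ge y]\le Ce^{-y^{1/128}/C}\qquad(0<y<r^{0.01}).$$
The cited results bound the larger number of distinct middle portions of these geodesics. Since also $M(I,J)\le|I||J|\lesssim r^{4/3}$, we obtain
$$\mathbb E[M(I,J)^2]=O(1). \tag{5}$$

### C.2 Straightness

**Lemma 2.** *For $u\in Q^+$, $t\in S$, $1\le r\le|t|-|u|$ and $y>0$,*
$$\mathbb P\big[|e_{u,t}(|u|+r)|\ge yr^{2/3}\big]\le Ce^{-y/C}.$$

*Proof.* The deviation is at most $2r$. After adjusting $C$, it therefore suffices to treat $y\le0.6r^{1/3}$.

Consider the semi-infinite geodesics from $u$ with slopes $\theta(u,t)\pm yr^{-1/3}/2$. By the fluctuation bound, two things hold except with probability $Ce^{-y^3/C}$. These geodesics pass on opposite sides of $t$, and after $r$ steps each deviates from its own line by less than $yr^{2/3}/2$. On this event $\Gamma_{u,t}$ lies between them, which proves the claim. ∎

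**Lemma 3.** *Let $u$ be within $\ell_\infty$-distance $4L$ of $Q$, let $t\in S$, and define*
$$Y_{u,t}=\max_{|u|\le k<k'\le|u|+5L}\ \frac{|e_{u,t}(k')-e_{u,t}(k)|}{L^{2/3}\big((k'-k)/L\big)^{3/5}} .$$
*Then $\|Y_{u,t}\|_p=O(1)$ for every fixed $p\ge1$.*

*Proof.* We may assume $p>30$. Write $e=e_{u,t}$, and fix levels $k<k+r$ in the stated range.

Mark nodes $u_j$, $j\in\mathbb Z$, on level $k$, with offsets spaced $2\lceil r^{2/3}\rceil$ apart and $|\psi(u_0)-g_{u,t}(k)|\le1$. Let $j^*$ satisfy $\psi(u_{j^*})\le\Gamma_{u,t}(k)<\psi(u_{j^*+1})$. All marks that can occur in this inequality lie in $Q^+$, and we consider only those.

Put $F_j=|e_{u_j,t}(k+r)|$. After level $k$, the geodesic stays between the geodesics from $u_{j^*}$ and $u_{j^*+1}$ to $t$. By (4),
$$|e(k+r)-e(k)|\le F_{j^*}+F_{j^*+1}+O(r^{2/3})+|e(k)|\,r/N .$$
By Lemma 2, the last term has $p$-norm $O(r^{2/3})$, and $\mathbb P[j^*=j]\le C\exp(-|j|(r/L)^{2/3}/C)$. The Cauchy–Schwarz inequality gives
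$$\mathbb E[F_{j^*}^p]\le\sum_j\mathbb E[F_j^{2p}]^{1/2}\,\mathbb P[j^*=j]^{1/2}\lesssim r^{2p/3}(L/r)^{2/3}.$$
The same bound holds for $F_{j^*+1}$, and hence for $|e(k+r)-e(k)|$.

For each power of two $r\le5L$, let $D_r$ be the largest absolute increment of $e$ over the blocks $[|u|+jr,|u|+(j+1)r]$ in the range. There are at most $5L/r$ blocks, so $\|D_r\|_p\lesssim r^{2/3}(L/r)^{2/p}$. Every interval of levels splits into such blocks, with at most two of each length. Therefore
$$\|Y_{u,t}\|_p\le2\sum_r\frac{\|D_r\|_p}{L^{2/3}(r/L)^{3/5}}\lesssim\sum_r(r/L)^{1/15-2/p}=O(1).\qquad∎$$

### C.3 Routes from One Source

**Lemma 4.** *For $s\in Q$, let $A_s(L)$ be the set of nodes reached within $L$ hops by some $\Gamma_{s,t}$ with $t\in S$. Then $\mathbb E|A_s(L)|\lesssim L^{4/3}$.*

*Proof.* All these geodesics lie between the two that end at the upper-left and lower-right corners of $S$. Fix $1\le r\le L$. By Lemma 2, except with probability $Ce^{-r^{1/3}/C}$, both cross level $|s|+2r$ within offset $1.2r$ of $\psi(s)$.

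Cover this window by $O(r^{1/3})$ intervals $J$ of span at most $r^{2/3}$, and apply (5) with $I=\{s\}$. The expected number of nodes of $A_s(L)$ on level $|s|+r$ is at most
$$O(r^{1/3})+(r+1)Ce^{-r^{1/3}/C}=O(r^{1/3}).$$
Summing over $r$ proves the lemma. ∎

### C.4 Routes to One Server

Say that $s\in Q$ is in *strip* $k$ if $kL\le|s|<(k+1)L$. For such a source, let $\pi_t(s)$ be the node of $\Gamma_{s,t}$ on level $(k+2)L$. It lies more than $L$ and at most $2L$ hops from $s$.

**Lemma 5.** *For every $t\in S$, $\ \mathbb E|\pi_t(Q)|\lesssim N^2/L^{5/3}$.*

*Proof.* There are $O(N/L)$ strips. The routes from strip $k$ cross level $(k+1)L$ within a deterministic union of $O(N/L^{2/3})$ intervals $I\subseteq Q^+$, each of span at most $L^{2/3}$. It suffices to show that the geodesics from one such $I$ to $t$ use $O(1)$ nodes of level $(k+2)L$ in expectation.

Let $u$ be an endpoint of $I$. Let $J_j$ consist of the nodes of level $(k+3)L$ whose offset exceeds $g_{u,t}((k+3)L)$ by an amount in $[jL^{2/3},(j+1)L^{2/3})$. All geodesics from $I$ to $t$ lie between those from its endpoints. By Lemma 2 and (4), the probability that any of them meets $J_j$ is at most $Ce^{-|j|/C}$.

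If $|j|+1\le0.6L^{1/3}$, then (5) applies to $(I,J_j)$. By the Cauchy–Schwarz inequality, these intervals contribute $O(1)$ in total. Some other interval is met with probability at most $Ce^{-L^{1/3}/C}$, and the count never exceeds $|I|$. This case also contributes $O(1)$. ∎

### C.5 Competition between Servers

Define the *local traffic* at $v$ towards $t$ by
$$B_t(v)=\big|\{u\in\mathbb Z^2:\ u\le t,\ |u|\ge|v|-4L,\ v\in\Gamma_{u,t}\}\big|.$$
Let $\gamma_{s,t}$ be the set of $L$ nodes of $\Gamma_{s,t}$ with levels in $[|s|+2L,|s|+3L)$.

**Lemma 6.** *Let $s\in Q$ and $t,t'\in S$, and put $\zeta=1+L^{1/3}|\theta(s,t)-\theta(s,t')|$. For every fixed $p\ge1$,*
$$\Big\|\sum_{v\in\gamma_{s,t}}B_{t'}(v)\Big\|_p\lesssim L^{8/3}\zeta^{-3/2}.$$

*Proof.* Let $U$ be the set of $u\in s+[-4L,3L]^2$ with $|s|-2L\le|u|<|s|+3L$, and let $O_u=|\gamma_{s,t}\cap\Gamma_{u,t'}|$. The sum in question is at most $\sum_{u\in U}O_u$. Put
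$$h_u=L^{-2/3}\,\big|\psi(u)-g_{s,t'}(|u|)\big|,\qquad Z_u=Y_{s,t}+Y_{u,t'} .$$
For each integer $j\ge0$, there are $O(L^{5/3})$ nodes $u\in U$ with $h_u\in[j,j+1)$. The nodes counted by $O_u$ lie in the range of Lemma 3 for both geodesics. At any such node, the two deviations have absolute values summing to at most $3Z_uL^{2/3}$.

*Case 1: $h_u>12\zeta$.* Suppose that $O_u>0$, and consider the level of a common node. By (4), the lines $g_{u,t'}$ and $g_{s,t'}$ differ there by at least $h_uL^{2/3}/2$. The lines $g_{s,t'}$ and $g_{s,t}$ differ by at most $3\zeta L^{2/3}\le h_uL^{2/3}/4$. Hence $Z_u\ge h_u/12$.

Since $O_u\le L$, Lemma 3 with exponent $3p$ gives $\|O_u\|_p\lesssim Lh_u^{-3}$. These norms sum to $O(L^{8/3}\zeta^{-2})$.

*Case 2: $h_u\le12\zeta$.* We claim that $\|O_u\|_p\lesssim L\zeta^{-5/2}$. This is immediate if $\zeta<2$. Otherwise, (4) gives
$$|\theta(u,t')-\theta(s,t')|\le\frac{12\zeta L^{2/3}}{1.6N}\le0.1\,\zeta L^{-1/3},$$
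and so $|\theta(u,t')-\theta(s,t)|\ge0.4\,\zeta L^{-1/3}$.

If $O_u=r+1$, the two geodesics make the same $r$ consecutive steps. Their deviations must absorb the difference of their slopes over these steps, so
$$0.4\,\zeta L^{-1/3}r\le Z_uL^{2/3}(r/L)^{3/5}.$$
Thus $r\le L(2.5Z_u/\zeta)^{5/2}$. Also $1\lesssim L\zeta^{-5/2}$, because $\zeta\le2L^{1/3}$. The claim now follows from Lemma 3.

Case 2 covers $O(\zeta L^{5/3})$ nodes, whose norms sum to $O(L^{8/3}\zeta^{-3/2})$. Minkowski's inequality completes the proof. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

Weights lie in $[1/2,1]$, so it suffices to count hops.

### D.1 Lower Bound for Equal Caches

Take $L=\lfloor\delta(m/c)^{3/4}\rfloor$ for a small absolute constant $\delta$. By (1), $L\le N/100$. No server is within $L$ hops of a source $s$, so at most $c|A_s(L)|$ items are served within $L$ hops. By Lemma 4, this number has expectation at most $m/2$. Hence
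$$\mathbb E[\mathrm{RNS}]\gtrsim\tau(m/c)^{3/4}.$$
The implied constant is independent of $c$, provided that $m/c$ exceeds an absolute constant. Since $\mathrm{RNS}$ is nonincreasing in $c$, comparison with Lemma 1 also proves Corollary 1.

### D.2 Upper Bound for Equal Caches

We construct probabilities $\xi_{vi}$, depending on $\omega$ and the servers, with $\sum_i\xi_{vi}\le1$. Independently of other nodes, node $v$ then stores at most one item, choosing $i$ with probability $\xi_{vi}$.

**Lemma 7.** *Consider a group of $\mu$ items and a number $\sigma\in(0,1]$. There are probabilities $\xi_{vi}$, summing over the group to at most $\sigma$ at each node, under which every item of the group has expected hop count $O(\mu^{3/4}/\sigma)$. The expectation is over $\omega$, the servers, the placement and a uniform source.*

*Proof.* Let $\ell=\lceil\mu^{3/4}/\sigma\rceil$. The *scales* are the numbers $L=R\ell$, with $R\in\{1,2,4,\dots\}$, that are at most $\min\{\mu/\sigma,N/100\}$. Every scale has $R\le\mu^{1/4}$. Writing $B^L$ for local traffic at scale $L$, set
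$$\xi_{vi}=\frac{\sigma}{2\mu}+\sum_{L=R\ell}\frac{\sigma R^{-1/12}}{40}\cdot\frac{B^L_{t_i}(v)}{\sum_{j}B^L_{t_j}(v)}, \tag{6}$$
where $j$ ranges over the group and $0/0=0$. Since $\sum_RR^{-1/12}<20$, these probabilities sum to at most $\sigma$.

Fix an item $i$ and a scale $L=R\ell$. Let $s$ be a uniform source, let $\gamma=\gamma_{s,t_i}$, and let $T$ be the hop count of request $(i,s)$. We show that
$$\mathbb P[T\ge3L]\lesssim R^{-7/6}. \tag{7}$$

*The item has enough traffic.* Every source $s'$ with $\pi_{t_i}(s')=\pi_{t_i}(s)$ is counted by $B^L_{t_i}(v)$ for all $v\in\gamma$. For any $x>0$, at most $x|\pi_{t_i}(Q)|$ sources lie in fibers of $\pi_{t_i}$ of size below $x$. By Lemma 5, except with probability $O(R^{-7/6})$,
$$\min_{v\in\gamma}B^L_{t_i}(v)\ge R^{-7/6}L^{5/3}. \tag{8}$$

*The total traffic is not too large.* Let $W=\sum_{v\in\gamma}\sum_jB^L_{t_j}(v)$, and let $\zeta_j=1+L^{1/3}|\theta(s,t_i)-\theta(s,t_j)|$. Given $s$ and all servers, Lemma 6 bounds the $p$-norm of $W$ by $O(L^{8/3}\sum_j\zeta_j^{-3/2})$.

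Now condition only on $s$ and $t_i$. The variables $\zeta_j$, $j\ne i$, are independent. A unit horizontal step of $t_j$ within $S$ increases $\theta(s,t_j)$ by $\Omega(1/N)$. Hence $\mathbb P[\zeta_j\le y]\lesssim yL^{-1/3}$ for $y\ge1$, and so $\mathbb E[\zeta_j^{-3/2}]\lesssim L^{-1/3}$.

A sum of independent $[0,1]$-valued variables with total mean $x$ has $p$-norm $O(1+x)$. Therefore $\|W\|_p\lesssim L^{8/3}(1+\mu L^{-1/3})$. By Markov's inequality with $p=28$, except with probability $O(R^{-7/6})$,
$$W\le R^{1/24}L^{8/3}(1+\mu L^{-1/3}). \tag{9}$$

*A copy is likely to be met.* Suppose that (8) and (9) hold. By the Cauchy–Schwarz inequality, $\sum_{v\in\gamma}\big(\sum_jB^L_{t_j}(v)\big)^{-1}\ge L^2/W$. Keeping only scale $L$ in (6), we get
$$\sum_{v\in\gamma}\xi_{vi}\gtrsim R^{-31/24}\,\frac{\sigma L}{1+\mu L^{-1/3}} .$$
We have $\sigma L\ge R\mu^{3/4}\ge R^4$ and $\sigma L^{4/3}/\mu\ge R^{4/3}$. The right side is therefore $\Omega(R^{1/24})$. The conditional probability that $\gamma$ holds no copy is at most $\exp(-\Omega(R^{1/24}))$, which proves (7).

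Finally, the first term of (6) bounds the remaining journey. Given that a request has missed up to any point, its expected number of further hops is at most $\min\{2\mu/\sigma,6N\}$. This is at most a constant times the largest scale, or $O(\ell)$ if there is no scale. Together with (7), this gives
$$\mathbb E[T]\lesssim\ell+\sum_RR\ell\cdot R^{-7/6}\lesssim\ell.\qquad∎$$

Apply Lemma 7 to the groups $\{i\le m:2^j\le i<2^{j+1}\}$ with $\sigma_j=(2^j/m)^{1/4}/7$. These shares sum to less than one. Group $j$ has total popularity at most $\tau(2^j/m)^{1-z}$, and its items have expected hop count $O(m^{3/4}(2^j/m)^{1/2})$. Since $z<3/2$,
$$\mathbb E[\mathrm{RNS}]\lesssim\tau m^{3/4}\sum_{j:\,2^j\le m}(2^j/m)^{3/2-z}\lesssim\tau m^{3/4}.$$

### D.3 Upper Bound for Optimized Cache Sizes

Give item $i$ a budget of $x_in$ copies, with $x_i$ as in Appendix A. Choose the least power of two $L\le N/100$ at which $|\pi_{t_i}(Q)|\le x_in$, and store the item on $\pi_{t_i}(Q)$. Every request for it then takes at most $2L$ hops. If no such $L$ exists, store no copy, in which case requests take at most $6N$ hops.

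By Lemma 5 and Markov's inequality, a given $L$ exceeds the budget with probability $O(1/(x_iL^{5/3}))$. Summing over powers of two, the expected hop count is at most a constant times
$$1+\sum_LL\min\{1,\,x_i^{-1}L^{-5/3}\}\lesssim x_i^{-3/5}.$$
By (2), $\mathbb E[\mathrm{RNS}^*]\lesssim\tau m^{3/5}$.

### D.4 Lower Bound for Optimized Cache Sizes

Let $L=\lfloor\delta m^{3/5}\rfloor$ for a small constant $\delta$. Call a request $(i,s)$ *straight* if $|e_{s,t_i}|\le yL^{2/3}$ at the level of $\pi_{t_i}(s)$. By Lemma 2, we can fix an absolute constant $y$ so that each request is straight with probability at least $0.9$.

Fix an item $i$ and a node $x$. Sources with $\pi_{t_i}(s)=x$ occupy at most $L$ levels. On each level, $g_{s,t_i}(|x|)$ is an affine function of $\psi(s)$ with coefficient at least $1/2$, by (4). Hence $O(L^{5/3})$ of these sources make straight requests for $i$.

A copy at $v$ can serve, within $L$ hops, sources from at most two strips. For each strip, $v$ determines $\pi_{t_i}(s)$, since $v$ precedes that node on the route. Each copy therefore serves $O(L^{5/3})$ straight requests within $L$ hops.

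In any feasible placement, at least $m/2$ items have at most $2cn/m$ copies. For small $\delta$, each of these items has at most $N^2/2$ straight requests served within $L$ hops. The number of requests that take more than $L$ hops is thus at least $mN^2/4$ minus the number of requests that are not straight.

This bound does not depend on the placement, and its expectation is at least $0.15\,mN^2$. Each request has rate at least $q_m/N^2$. Hence $\mathbb E[\mathrm{RNS}^*]\gtrsim\tau L$, which completes the proof of Theorem 2. ∎

## Appendix E. Proof of Theorem 3

### E.1 Volumes and Distances

Let $\mathrm{vol}(v,r)$ be the number of nodes within distance $r$ of $v$.

**Lemma 8.** *On any $\Delta$-regular graph with independent weights, $\mathbb E[\mathrm{vol}(v,r)^3]\lesssim e^{3\alpha r}$.*

*Proof.* The shortest paths from $v$ to three nodes have a tree as their union. Distinct triples of paths whose union is a tree lift to distinct triples in the infinite $\Delta$-regular tree, with the same joint law of weights. It therefore suffices to treat that tree. Up to a constant factor, it suffices to treat the rooted tree in which every node has $\Delta-1$ children.

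Let $X(r)$ be the volume around the root of this tree, with $X(r)=0$ for $r<0$. For $r\ge0$,
$$X(r)=1+\sum_{j=1}^{\Delta-1}X_j(r-w_j),$$
with independent summands. The function $f(r)=\mathbb E X(r)+1/(\Delta-2)$ satisfies $f(r)=(\Delta-1)\mathbb Ef(r-w)$ for $r\ge0$. Induction in steps of length $a$, starting from $[-b,0)$, gives $f(r)\le e^{\alpha(r+b)}$.

For $p=2$ and then $p=3$, expand $X(r)^p$ and bound the mixed terms by lower moments. For any $r_0$, the finite number $M=\sup_{r\le r_0}e^{-p\alpha r}\mathbb E[X(r)^p]$ satisfies
$$M\le(\Delta-1)\mathbb E[e^{-p\alpha w}]\,M+C.$$
The coefficient of $M$ on the right is below one, so $M$ is bounded independently of $r_0$. ∎

**Lemma 9.** *Let $\kappa=n^{-2}\sum_{s,t}\big(d(s,t)-\alpha^{-1}\ln n\big)_+$. In the setting of Theorem 3, $\kappa$ is bounded in probability as $n\to\infty$.*

*Proof.* We use two known facts.

1. In the $\Delta$-regular configuration model with continuous i.i.d. weights, $d(s,t)-\alpha^{-1}\ln n$ converges in distribution for uniform $s,t$ [13]. Its tightness survives conditioning on the graph being simple, an event whose probability is bounded below.
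2. With probability tending to one, every set $A$ of at most $n/2$ nodes has $\Omega(|A|)$ outside neighbors [14]. In that case the graph is connected, and the average hop distance to any set of at least $n/4$ nodes is $O(1)$.

By the first fact and Markov's inequality, for a large enough constant $y$, at least half of the pairs have distance at most $\alpha^{-1}\ln n+y$ with probability as close to one as desired. Then at least $n/3$ nodes $s'$ have at least $n/4$ such partners each.

Join any $s$ to its nearest such $s'$, and join $t$ to the nearest partner of $s'$. The second fact gives $\kappa\le y+O(1)$. ∎

### E.2 Lower Bound

Let $\beta=\alpha+1/(1+H)$ and $\Psi=n^{-1}\sum_{s,v}e^{-\beta d(s,v)}$. Summing over all simple paths gives
$$\mathbb E[\Psi]\le1+\sum_{k\ge1}\Delta(\Delta-1)^{k-1}\big(\mathbb Ee^{-\beta w}\big)^k\lesssim\sum_{k\ge0}e^{-ak/(1+H)}\lesssim1+H .$$

Let $D_{is}$ be the cost of request $(i,s)$ in an optimal solution. By concavity of the logarithm,
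$$H-\beta\sum_iq_iD_{is}\le\ln\sum_ie^{-\beta D_{is}}\le\ln\Big(c\sum_ve^{-\beta d(s,v)}+\sum_ie^{-\beta d(s,t_i)}\Big).$$
Average over $s$ and the servers, using concavity again and $m\le n$. This yields
$$\beta\,\mathbb E[\mathrm{OPT}\mid G,w]\ge H-\ln\big((c+1)\Psi\big).$$
Since $H/\beta\ge H/\alpha-1/\alpha^2$, Markov's inequality for $\Psi$ gives the lower bound with probability at least $1-\eta/2$.

### E.3 Upper Bound

We may assume that $G$ is connected. Call $v$ *eligible* for item $i$ if $\mathrm{vol}(v,d(v,t_i))\le q_in$. Each node independently stores a uniformly chosen item for which it is eligible, if there is one.

Given $G$ and $w$, a node is eligible for different items independently, and for item $i$ with probability at most $q_i$. Along a route to $t_i$, the balls in the definition are nested and shrinking. The eligible nodes therefore form a final segment of the route. Let $v^*$ be its first node, or $t_i$ if the segment is empty.

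*Cost after $v^*$.* Condition on $G$, $w$, $s$ and $t_i$. Let $K_j$ be the number of items for which the $j$-th node of the segment is eligible. Then $\mathbb E[K_j^2]\le5$. Given all servers, the first $k$ nodes of the segment all miss with probability at most
$$\exp\Big(-\sum_{j\le k}K_j^{-1}\Big)\le\Big(\sum_{j\le k}K_j^{-1}\Big)^{-2}\le k^{-4}\Big(\sum_{j\le k}K_j\Big)^2 .$$
The expectation is at most $5/k^2$. The expected cost after $v^*$ is therefore $O(1)$.

*Cost before $v^*$.* For $y\ge0$, put
$$r=\alpha^{-1}\ln(q_in)-2y,\qquad r'=\alpha^{-1}\ln(1/q_i)+3y+b .$$
Call a source–server pair $(s,t)$ *$y$-bad* for $i$ if $d(s,t)\le\alpha^{-1}\ln n+y$ and $d(s,v^*)>r'$.

For such a pair, $v^*\ne s$ and $d(v^*,t)<r-b$. Let $u$ be the first node of the route with $d(u,t)\le r$. It strictly precedes $v^*$, so it is not eligible, and $\mathrm{vol}(u,r)>q_in$. Either $u=s$ or $d(u,t)>r-b$, and in both cases $d(s,u)\le r'$. The fraction $\phi_i(y)$ of $y$-bad pairs thus satisfies
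$$\phi_i(y)\le\frac1{n^2}\sum_u\frac{\mathrm{vol}(u,r)^2\,\mathrm{vol}(u,r')}{q_in}.$$
By Hölder's inequality and Lemma 8,
$$\mathbb E[\phi_i(y)\mid G]\lesssim\frac{e^{2\alpha r+\alpha r'}}{q_in^2}\lesssim e^{-\alpha y}.$$

Every pair with $d(s,v^*)>r'$ is either $y$-bad or has $d(s,t)>\alpha^{-1}\ln n+y$. Integrating over $y$ and summing over items, we obtain
$$\mathbb E[\mathrm{RNS}\mid G,w]\le\frac H\alpha+O(1)+3\kappa+3\sum_iq_i\int_0^\infty\phi_i(y)\,dy .$$
The last term has expectation $O(1)$. Lemma 9 and Markov's inequality give the upper bound with probability at least $1-\eta/2$, and the theorem follows. ∎
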